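\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\W}{\mathcal W}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Morrey's Problem for the Heat Operator and the Exact Relaxation of
Fokker--Planck Feedback Control with Scalar Noise Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study feedback control of a Fokker--Planck equation in which the control
acts on the drift and multiplies the diffusion matrix by a positive scalar.
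The noise is nondegenerate inside the domain, the drift is bounded relative to
the noise, and the running cost grows at most quadratically in the density. No
bound is placed on the derivatives of the feedback. We determine the relaxed
problem in every space dimension and show that iterated rapid switching, in
time and across hyperplanes, approaches the optimal value. The proof rests on
a positive answer to Morrey's problem for the heat operator: in every
dimension, a separately convex function of $(\Delta\phi,\phi_t)$ is
quasiconvex. We obtain this by constructing an entropy for the forward--backward
optimality system from planar quasiconformal maps. As a consequence, two
elementary convexity conditions guarantee an optimal measurable feedback.
Switching can fail to be optimal without the scalar structure. For a stochastic
SIRS model with three separately controlled noise sources, frozen at any
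interior state, we construct a control cost and a periodic feedback that is
cheaper than every iterated switching pattern with the same effective diffusion.
\end{abstract}

\section{Introduction}

In epidemic models with randomly perturbed rates \cite{Gray}, a measure that
changes a rate may also change the size of its fluctuations. The control then
enters the diffusion coefficient. The Fokker--Planck (FP) approach to such
problems \cite{AB,PR1} takes the probability density $\rho$ as the state, so
that the objective can involve the whole distribution of outcomes. Its
existence theory for feedback controls mostly concerns controls in the drift;
see, for example, \cite{FG}.

Parkinson and Roy \cite{PR} recently let the feedback act in the diffusion of
a susceptible--infected--recovered--susceptible (SIRS) model, with control
cost $\iint\ell(u)\,dx\,dt$. They seek minimizers among feedbacks that obey a
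prescribed bound $M$ in $W^{1,\infty}$. This bound is imposed for the
analysis, and the pointwise updates of their numerical method do not enforce
it. One would therefore like to know what the control problem becomes when the
bound is removed.

If the cost is weighted by the density, the problem is linear in the
occupation measure and convexification suffices \cite{ENJ}. Otherwise the
geometry of the feedback matters, as it does in optimal design
\cite{Allaire,KS}. Consider $\rho_t=\Delta(a\rho)$. Alternating rapidly in time
between two values of $a$ produces their arithmetic mean. Alternating on thin
stripes has the same cost but produces their harmonic mean, because probability
collects where the noise is weak. These two kinds of switching can be nested
to any depth. There are also patterns $a(kx,k^2t)$ that move on the diffusive
time scale and are of neither kind. The question is whether these can do
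better than nested switching.

This is the counterpart for the heat operator of Morrey's problem
\cite{Morrey}, which asks whether rank-one convexity implies quasiconvexity.
The answer to such questions is usually negative. \v Sver\'ak \cite{Sverak}
gave a counterexample on $3\times2$ matrices, and Agazzi, Bruno, Guerra and
Pasqualotto \cite{ABGP} gave one for Hessians in three variables. The closest
positive result is M\"uller's theorem on diagonal matrices \cite{Muller}.
There the two components satisfy separate first-order constraints, whereas ours
are coupled by a single equation. For constraints with parabolic scaling,
Prosinski \cite{Prosinski} and Schiffer and Xylander \cite{SX} express
relaxation through a quasiconvex envelope, which remains an infimum over
fields. Dong and Li \cite{DL} use the two kinds of switching to construct
counterexamples to Sobolev estimates in one space dimension.

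This paper has three main results. First, we prove that in every dimension $d$,
for every function $\Phi$ that is convex in each variable separately,
\begin{equation}\label{eq:intro}
m_t=\Delta v\ \text{ on }\T^{d+1}
\qquad\Longrightarrow\qquad
\av{\Phi(m,v)}\ge\Phi(\av m,\av v).
\end{equation}
Here $m,v$ are smooth and $\av\cdot$ denotes the mean (Theorem~\ref{thm:morrey}).
The proof shows that a Legendre transform of $\Phi$ is a saddle surface, and
that a conjugate of this surface is an entropy for the optimality system. The
conjugate comes from the theory of linear families of quasiconformal maps
\cite{BDIS,AN,AJ}. Quasiconformal maps were used on Morrey's problem in
\cite{FS}. Here they act on the plane of values, which is why the space
dimension plays no role.

Second, when the control scales the diffusion matrix by one positive factor, we
identify the relaxed control problem (Theorem~\ref{thm:relax}). Its cost is a
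finite-dimensional envelope, it has a minimizer, and its value is the limit of
the Lipschitz-constrained values as $M\to\infty$. This gives a checkable
criterion for the existence of an optimal feedback (Corollary~\ref{cor:exist}).

Third, we show that the underlying inequality fails for the model of \cite{PR},
whose three noise sources carry different factors (Theorem~\ref{thm:SIRS}).
This result concerns the periodic problem at a frozen state and a specially
constructed cost.

Section~\ref{sec:model} sets up the control problem. Section~\ref{sec:periodic}
proves \eqref{eq:intro}. Section~\ref{sec:control} derives the relaxation and
works out two examples, and Section~\ref{sec:SIRS} treats the SIRS model.

\section{A controlled diffusion model and FP equation}\label{sec:model}

The SIRS model of \cite{PR} has state $x=(S,I)$, controls
$u_i\in[0,u_i^{\max}]$, and diffusion matrix
\begin{equation}\label{eq:SIRS}
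D=\tfrac12(1-u_1)^2(\sigma_\beta SI)^2\,n_1n_1^T
+\tfrac12(1-u_2)^2\big(\sigma_\lambda(1-S-I)\big)^2\,n_2n_2^T
+\tfrac12(1+u_3)^2(\sigma_\gamma I)^2\,n_3n_3^T,
\end{equation}
where $n_1=(1,-1)^T$, $n_2=(1,0)^T$ and $n_3=(0,1)^T$. We return to it in
Section~\ref{sec:SIRS}. Until then the dimension is arbitrary and all noise
sources share one factor.

Let $\Omega\subset\R^d$ be bounded and open, let $\Omega_T=\Omega\times(0,T)$,
and write $y=(x,t)$. A \emph{feedback} is a measurable map $u:\Omega_T\to R_U$,
where $R_U$ is a compact convex subset of a Euclidean space. We consider
\begin{equation}\label{eq:FP}
\rho_t+\nabla\cdot\big(\Sigma\,b(y,u)\rho\big)
=\nabla\cdot\big(A\nabla(a(y,u)\rho)\big),\qquad \rho(\cdot,0)=\rho_0,
\end{equation}
with zero flux on $\partial\Omega$ and $A=\Sigma\Sigma^T$. This is the FP
equation with diffusion matrix $aA$ and drift $\Sigma b+a\,\nabla\cdot A$. The
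cost is
\begin{equation}\label{eq:J}
J(u)=\int_{\Omega_T}\big(\ell(y,\rho,u)+G\rho\big)\,dy+\int_\Omega K\rho(\cdot,T)\,dx .
\end{equation}
The following assumptions are in force through Section~\ref{sec:control}.
\begin{itemize}
\item $\Sigma:\Omega\to\R^{d\times N}$ is smooth and bounded, and $A(x)$ is
positive definite for each $x\in\Omega$. It may degenerate at $\partial\Omega$.
\item The functions $a>0$ and $b\in\R^N$ are continuous on
$\overline{\Omega_T}\times R_U$.
\item $\ell\ge0$ is continuous on $\overline{\Omega_T}\times[0,\infty)\times R_U$,
and for some modulus of continuity $\omega$,
\begin{equation}\label{eq:ell}
|\ell(y,r,u)-\ell(y',r',u)|\le C(1+r+r')|r-r'|+\omega(|y-y'|)(1+r^2).
\end{equation}
\item $\rho_0\in L^2(\Omega)$ is a probability density, $G\in L^2(\Omega_T)$,
and $K\in V:=\{q\in L^2(\Omega):\Sigma^T\nabla q\in L^2\}$.
\end{itemize}
Unweighted costs $\ell(u)$, weighted costs $\rho\,\ell(u)$ and quadratic
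tracking of a continuous target are all allowed. So are the SIRS coefficients
on the open triangle, without births and deaths, if the three control factors
in \eqref{eq:SIRS} are replaced by a common factor $a(u)$. Indeed, the drift
and $\nabla\cdot A$ are then bounded combinations of the three noise fields.

Let $L=\nabla\cdot(A\nabla)$ be the self-adjoint operator associated with the
form $\int|\Sigma^T\nabla q|^2$ on $V$. Put
\[
\W=H^1(0,T;L^2(\Omega))\cap L^2(0,T;\operatorname{dom}L)\subset C([0,T];V),
\qquad \W_0=\{q\in\W:q(T)=0\}.
\]
For $w=(m,v,j)\in L^2(\Omega_T;\R^{2+N})$ and $q\in\W$, define
\[
B(w,q)=\int_{\Omega_T}\big(mq_t+vLq+j\cdot\Sigma^T\nabla q\big)\,dy .
\]
We also write $e(y,u)=(1,a(y,u),b(y,u))$.

\begin{definition}
A triple $w\in L^2(\Omega_T;\R^{2+N})$ is a \emph{flow} if
$B(w,q)=-\int_\Omega\rho_0\,q(0)$ for all $q\in\W_0$. A function $\rho$ is a
\emph{weak solution} of \eqref{eq:FP} if $\rho\,e(\cdot,u)$ is a flow. For a
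flow, $\int_\Omega Km(\cdot,T)$ means $\int_\Omega\rho_0\,q(0)+B(w,q)$ with
$q=e^{(T-t)L}K\in\W$.
\end{definition}

The set of flows is weakly closed, and the terminal cost is weakly continuous
on it. The next lemma is a version of the duality method of Pierre and Schmitt
\cite{PS}.

\begin{lemma}\label{lem:state}
For every feedback $u$ there is a unique weak solution $\rho^u$. It is
nonnegative and bounded in $L^2(\Omega_T)$ independently of $u$. With $C$
independent of $u$,
\begin{equation}\label{eq:stab}
\|g\|_{L^2}\le C\sup\big\{B(g\,e(\cdot,u),q):q\in\W_0,\ \|q\|_\W\le1\big\}
\qquad\text{for all }g\in L^2(\Omega_T).
\end{equation}
If $u_k\to u$ almost everywhere, then $\rho^{u_k}\to\rho^u$ in $L^2(\Omega_T)$.
\end{lemma}

\begin{proof}
We use only that $a,b$ are bounded measurable functions of $y$ with
$a\ge c>0$. Let $\mathcal Aq=q_t+aLq+b\cdot\Sigma^T\nabla q$. Multiplying by
$Lq-q$ gives
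\[
-\frac d{dt}\|q\|_V^2+c\|Lq\|_{L^2(\Omega)}^2
\le C\big(\|\mathcal Aq\|^2_{L^2(\Omega)}+\|q\|_V^2\big).
\]
By Gr\"onwall's inequality, $\|q\|_\W\le C\|\mathcal Aq\|_{L^2}$ on $\W_0$. The
method of continuity, started at $\partial_t+L$, shows that
$\mathcal A:\W_0\to L^2(\Omega_T)$ is an isomorphism. Since
$B(ge,q)=\int g\,\mathcal Aq$, duality gives existence, uniqueness, the uniform
bound and \eqref{eq:stab}. For a second pair of coefficients $a',b'$ with
solution $\rho'$, \eqref{eq:stab} yields
\[
\|\rho'-\rho\|_{L^2}\le C\big\|\rho\,(|a'-a|+|b'-b|)\big\|_{L^2},
\]
which proves the last assertion.

By this estimate it suffices to prove nonnegativity when $a_t$ is bounded. Let
$q\in\W_0$ satisfy $\mathcal Aq\le0$. Multiplying by $q^-/a$ gives
$-\frac d{dt}\int (q^-)^2/a\le C\int(q^-)^2/a$, so $q\ge0$. Therefore
$\int\rho\,\mathcal Aq=-\int\rho_0\,q(0)\le0$. As $\mathcal Aq\le0$ is
arbitrary, $\rho\ge0$.
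\end{proof}

We write $w^u=\rho^ue(\cdot,u)$ for the flow of $u$. Formally, $m=\rho$ does
not jump when the feedback switches in time, and $v=a\rho$ does not jump when
it switches across a hyperplane. This suggests the following definition.

\begin{definition}
A function $g:\R^{2+N}\to[0,\infty]$ is \emph{switching convex} if it is convex
in $(v,j)$ for each fixed $m$, and convex in $(m,j)$ for each fixed $v$. The
\emph{relaxed cost} $\bar\ell(y,\cdot)$ is the largest lower semicontinuous
switching convex function such that
\[
\bar\ell\big(y,r\,e(y,u)\big)\le\ell(y,r,u)\qquad\text{for all }r\ge0,\ u\in R_U .
\]
\end{definition}

A largest such function exists because these properties are preserved by
suprema.

\section{Analysis of the periodic FP equation}\label{sec:periodic}

We prove \eqref{eq:intro} by showing that a discretized minimization problem
has only trivial critical points. Three lemmas precede the theorem. The first
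is a standard regularization. Recall that a finite separately convex function
on an open set is locally Lipschitz \cite{Dacorogna}.

\begin{lemma}\label{lem:reg}
Let $\Phi$ be a finite separately convex function on an open convex set
$O\subset\R^n$, and let $E\subset O$ be compact and convex. Then $\Phi$ is a
uniform limit on $E$ of functions $\tilde\Phi\in C^\infty(\R^n)$ such that
$\inf\partial_{ii}\tilde\Phi>0$ for each $i$, and
$\tilde\Phi(z)=c|z|^2+c'$ outside a compact set.
\end{lemma}

\begin{proof}
Choose $r>0$ with $E_r=\{\operatorname{dist}(\cdot,E)\le r\}\subset O$. Choose
positive constants so that $g=\kappa_1\operatorname{dist}(\cdot,E)-\kappa_0$
satisfies $g<\Phi$ on $E$ and $g>\Phi$ near $\partial E_r$. The function equal
to $\max(\Phi,g)$ on $E_r$ and to $g$ elsewhere is separately convex and has
linear growth. Take its maximum with $|z|^2-\kappa_2$, where $\kappa_2$ is so
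large that nothing changes on $E$. Finally, mollify with an even kernel and add
a small multiple of $|z|^2$.
\end{proof}

In the next two lemmas, $\Phi(m,v)$ is smooth, $\Phi_{mm}>0$, $\Phi_{vv}>0$,
and $\Phi=\frac12(m^2+v^2)+c'$ outside a compact set. Then
$(m,v)\mapsto z=(m,\Phi_v)$ is a diffeomorphism of the plane that equals the
identity outside a compact set. We may therefore define
\[
\Theta(z)=(v,\Phi_m).
\]
The following lemma supplies the entropy.

\begin{lemma}\label{lem:entropy}
There is $\eta\in C^\infty(\R^2)$ such that
\begin{equation}\label{eq:mono}
\big(\nabla\eta(z)-\nabla\eta(z')\big)\cdot\big(\Theta(z)-\Theta(z')\big)>0
\qquad\text{whenever }z\ne z'.
\end{equation}
\end{lemma}

\begin{proof}
Regard $H=\Phi-v\Phi_v$ as a function of $z$. Then $\nabla H=(\Phi_m,-v)$, so
$\Theta$ is $\nabla H$ rotated by a right angle. Comparing Jacobians with
respect to $(m,v)$, we find
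\[
\det D^2H=-\Phi_{mm}/\Phi_{vv}<0 .
\]
Outside a compact set, $H=\frac12(z_1^2-z_2^2)+c'$ is harmonic.

Identify $z$ with $z_1+iz_2$. Since
$\det D^2H=4(H_{z\bar z}^2-|H_{zz}|^2)$, the function $\mu=H_{z\bar z}/H_{zz}$
is smooth and compactly supported, and $k=\max|\mu|<1$. The function $H$ solves
the real-linear, uniformly elliptic equation
\begin{equation}\label{eq:ellip}
h_{z\bar z}=\operatorname{Re}(\mu h_{zz}).
\end{equation}
We construct a second solution. The Beurling transform $\mathcal B$ is an
isometry of $L^2(\C)$, so the contraction principle gives a real $g\in L^2(\C)$
with
\[
g=\operatorname{Re}\big(\mu(\mathcal Bg-i/2)\big).
\]
This function has compact support. Let $\psi$ be its logarithmic potential,
normalized by $\psi_{z\bar z}=g$. Then $\psi\in W^{2,2}_{\rm loc}$,
$\psi_{zz}=\mathcal Bg$, and $\nabla\psi\to0$ at infinity. Since
$(z_1z_2)_{zz}=-i/2$, the function $\eta=z_1z_2+\psi$ solves \eqref{eq:ellip}.
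It is smooth by elliptic regularity.

Let $h=c_1H+c_2\eta$ with real $(c_1,c_2)\ne0$. We claim that $\nabla h$ is
injective. By \eqref{eq:ellip}, the map $f=2h_z$ satisfies
\[
|f_{\bar z}|\le k|f_z|,\qquad f(z)=(c_1-ic_2)z+o(1)\quad\text{as }|z|\to\infty .
\]
By the Stoilow factorization theorem \cite[Section 5.5]{AIM}, a smooth map
obeying the first inequality is $P\circ\chi$, with $P$ entire and $\chi$ an
orientation-preserving homeomorphism of $\C$. Our $f$ is proper, so $P$ is a
polynomial. It has winding number one on large circles, so $P$ has degree one.
This proves the claim.

Hence, for $z\ne z'$, the vectors $\nabla\eta(z)-\nabla\eta(z')$ and
$\nabla H(z)-\nabla H(z')$ are linearly independent. Equivalently, the left
side of \eqref{eq:mono} does not vanish on the connected set $\{z\ne z'\}$. For
$z'=0$ and large $z$ it equals $|z|^2+O(|z|)$, so it is positive throughout.
\end{proof}

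Consider a finite connected graph with weights $c_{ik}=c_{ki}\ge0$ and
Laplacian $(\Delta_cf)_i=\sum_kc_{ik}(f_k-f_i)$. In the next lemma,
$\av\cdot$ is the mean over the vertices and over $t\in\T=\R/\mathbb Z$.

\begin{lemma}\label{lem:graph}
For all $m_0,v_0\in\R$ and every family $\phi=(\phi_i)$ of functions in $H^1(\T)$,
\[
\av{\Phi(m_0+\Delta_c\phi,\ v_0+\dot\phi)}\ge\Phi(m_0,v_0).
\]
\end{lemma}

\begin{proof}
The left side controls $\|\dot\phi\|_{L^2}$ and $\|\Delta_c\phi\|_{L^2}$, and
hence the $H^1$ norm of $\phi$ modulo constants. The integrand is convex in
$\dot\phi$, and $\Delta_c$ is a matrix. So Tonelli's theorem provides a
minimizer $\phi$.

Put $m=m_0+\Delta_c\phi$ and $v=v_0+\dot\phi$, so that $\dot m=\Delta_cv$. The
Euler--Lagrange equation is $\frac d{dt}\Phi_v(m,v)=\Delta_c\Phi_m(m,v)$. Thus
$z_i=(m_i,\Phi_v(m_i,v_i))$ belongs to $H^1(\T)$, and the two equations combine
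into
\[
\dot z=\Delta_c\Theta(z).
\]
By the symmetry of the weights,
\[
\frac d{dt}\sum_i\eta(z_i)
=-\frac12\sum_{i,k}c_{ik}\big(\nabla\eta(z_i)-\nabla\eta(z_k)\big)\cdot
\big(\Theta(z_i)-\Theta(z_k)\big).
\]
The left side has integral zero over a period. By \eqref{eq:mono} and
connectedness, $z_i$ is independent of $i$, and then $\dot z=0$. So $m$ and $v$
are constant. They equal their means $m_0$ and $v_0$, and the minimum is
$\Phi(m_0,v_0)$.
\end{proof}

\begin{theorem}\label{thm:morrey}
Let $d\ge1$, let $O\subset\R^2$ be open and convex, and let $\Phi:O\to\R$ be
separately convex. If $(m,v):\T^{d+1}\to O$ is smooth and $m_t=\Delta v$, then
\[
\av{\Phi(m,v)}\ge\Phi(\av m,\av v).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:reg} to the convex hull of the range of $(m,v)$. After
multiplication by a positive constant, we may assume that $\Phi$ is as in
Lemma~\ref{lem:graph}. Let $\phi$ be a smooth periodic solution of
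$\phi_t-\Delta\phi=(v-\av v)-(m-\av m)$. Then $\Delta\phi-m$ and $\phi_t-v$ are
periodic solutions of the heat equation, and so are constant. Thus
$m=\av m+\Delta\phi$ and $v=\av v+\phi_t$. Apply Lemma~\ref{lem:graph} to the
restriction of $\phi$ to a uniform grid in $\T^d$, with the usual finite
difference Laplacian, and let the mesh size tend to zero.
\end{proof}

Conversely, a continuous $\Phi$ satisfying this inequality is separately
convex, as the fields $(m(x),v_0)$ and $(m_0,v(t))$ show. For the control
problem we need a version with a measurable coefficient. Fix $0<a_-\le a_+$ and
set $\Gamma=\{(r,ra):r\ge0,\ a_-\le a\le a_+\}$.

\begin{lemma}\label{lem:cell}
Let $a:\T^{d+1}\to[a_-,a_+]$ be measurable and let $m_0\ge0$.
\begin{itemize}
\item[(a)] There is a unique $m\in L^2(\T^{d+1})$ with $m_t=\Delta(am)$ and
$\av m=m_0$. It is nonnegative. With $C$ depending only on $a_\pm$ and $d$,
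every $g\in L^2(\T^{d+1})$ satisfies
\begin{equation}\label{eq:perstab}
\|g\|_{L^2}\le C|\av g|+C\sup\big\{\av{g\,(q_t+a\Delta q)}:\|q\|_{W^{2,1}_2}\le1\big\}.
\end{equation}
\item[(b)] Let $\Phi:\Gamma\to\R$ be lower semicontinuous and separately convex,
with $\Phi(r,\cdot)\le C(1+r^2)$. Let $\gamma(y,r)$ be measurable in $y$ and
continuous in $r$, with $|\gamma|\le C(1+r^2)$. If $\Phi(r,ra(y))\le\gamma(y,r)$
for all $y$ and $r\ge0$, then
$\Phi(m_0,\av{am})\le\av{\gamma(\cdot,m)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\mathcal E=(\partial_t-a_+\Delta)^{-1}$ on distributions of mean zero.
For every $g\in L^2$,
\[
g=\av g+\mathcal E\Delta\big((a-a_+)g\big)+\mathcal E\big(g_t-\Delta(ag)\big).
\]
By Plancherel's theorem, the middle term has norm at most
$(1-a_-/a_+)\|g\|_{L^2}$. This gives existence, uniqueness and
\eqref{eq:perstab}. As in Lemma~\ref{lem:state}, $m$ depends continuously on
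$a$ under almost everywhere convergence. For smooth $a$, the period map has a
positive eigenfunction by the Krein--Rutman theorem, and its eigenvalue is one
by conservation of mass. So $m$ is smooth and positive if $a$ is smooth and
$m_0>0$. Nonnegativity in general follows by approximation.

(b) If $m_0=0$ or $a_-=a_+$, then $(m,am)$ is constant and the claim is
immediate. Otherwise choose smooth $a_n\to a$ almost everywhere, with values in
$(a_-,a_+)$, and let $m_n\to m$ be the corresponding solutions. We can write
$a_n=(1-\theta_n)a+\theta_na_\pm$, with the sign depending on the point, where
$0\le\theta_n\le1$ and $\theta_n\to0$ almost everywhere.
Theorem~\ref{thm:morrey} on the interior of $\Gamma$ and convexity in $v$ give
\[
\Phi(m_0,\av{a_nm_n})\le\av{\Phi(m_n,a_nm_n)}
\le\av{\gamma(\cdot,m_n)}+C\av{\theta_n(1+m_n^2)} .
\]
Now let $n\to\infty$.
\end{proof}

\section{Analysis of the FP optimal control problem}\label{sec:control}

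We show that $\bar\ell$ is a lower bound for the cost of every oscillating
sequence of feedbacks, and then that switching attains this bound. The first
lemma uses the blow-up method of Fonseca and M\"uller \cite{FM}.

\begin{lemma}\label{lem:lower}
If $w^{u_k}\weakto w$ in $L^2$, there is $\lambda\in L^1(\Omega_T)$ such that
\[
\bar\ell(y,w(y))\le\lambda(y)\ \text{ a.e.},\qquad
\int_{\Omega_T}\lambda\,dy\le\liminf_{k\to\infty}\int_{\Omega_T}\ell(y,\rho^{u_k},u_k)\,dy .
\]
\end{lemma}

\begin{proof}
Pass to a subsequence that realizes the lower limit and along which
$\ell(y,\rho^{u_k},u_k)\,dy$ and $(1+(\rho^{u_k})^2)\,dy$ converge weakly$^*$
to measures on $\Omega_T$. Let $\lambda$ and $\nu$ be the densities of their
absolutely continuous parts. The second assertion is then clear.

\emph{Blow-up.} Let $Y=(-\frac12,\frac12)^{d+1}$. For $y_0=(x_0,t_0)$ consider
the rescalings
\[
(x,t)\mapsto\big(x_0+\varepsilon A(x_0)^{1/2}x,\ t_0+\varepsilon^2t\big).
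\]
We use the differentiation theorem for measures in the parabolic metric and a
diagonal argument. For almost every $y_0$ they give $\varepsilon_k\to0$ and a
subsequence with the following properties. The rescaled flows converge weakly
in $L^2(Y)$ to the constant $w(y_0)=(m_0,v_0,j_0)$. The rescalings of
$\ell(y,\rho^{u_k},u_k)$ and $1+(\rho^{u_k})^2$ converge weakly$^*$ as measures
on $2Y$ to the constants $\lambda(y_0)$ and $\nu(y_0)$.

Denote the rescaled densities and feedbacks by $\hat\rho_k$ and $\hat u_k$, and
put $(\hat\rho_k,\hat v_k,\hat j_k)=\hat\rho_k\,e(y_0,\hat u_k)$. This triple
differs from the rescaled flow by $o(1)$ in $L^2(Y)$. Using \eqref{eq:ell} as
well, we get
\begin{equation}\label{eq:blow}
(\hat\rho_k,\hat v_k,\hat j_k)\weakto(m_0,v_0,j_0),\qquad
\int_Y\ell(y_0,\hat\rho_k,\hat u_k)\to\lambda(y_0).
\end{equation}
In the rescaled equation, the matrix $A$ tends uniformly to the identity and
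the first-order terms carry a factor $\varepsilon_k$. Hence
\begin{equation}\label{eq:approx}
\Big|\int_Y\hat\rho_kq_t+\hat v_k\Delta q\Big|\le o(1)\,\|q\|_{W^{2,1}_2}
\qquad\text{uniformly over }q\in C_c^\infty(Y).
\end{equation}

\emph{Periodization.} Let $[a_-,a_+]$ be the range of $a(y_0,\cdot)$, and
define $\Gamma$ accordingly. Since $\Gamma$ is closed and convex,
$(m_0,v_0)\in\Gamma$. Take $\chi\in C_c^\infty(Y;[0,1])$ equal to one on
$Y_\delta=(1-\delta)Y$, and extend
\[
(\tilde m_k,\tilde v_k)=\chi\,(\hat\rho_k,\hat v_k)+(1-\chi)(m_0,v_0)
\]
periodically. This pair takes values in $\Gamma$. Thus
$\tilde v_k=a_k\tilde m_k$ for a measurable $a_k$ with values in $[a_-,a_+]$
that equals $a(y_0,\hat u_k)$ on $Y_\delta$. For smooth periodic $q$,
\[
\av{\tilde m_k(q_t+a_k\Delta q)}
=\int_Y\big(\hat\rho_k(\chi q)_t+\hat v_k\Delta(\chi q)\big)
-\int_Y\big((\hat\rho_k-m_0)\chi_tq+(\hat v_k-v_0)(q\Delta\chi+2\nabla\chi\cdot\nabla q)\big).
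\]
Both integrals tend to zero uniformly for $\|q\|_{W^{2,1}_2}\le1$. For the
first this is \eqref{eq:approx}. For the second it follows from
\eqref{eq:blow}, because $(q,\nabla q)$ ranges over a precompact subset of
$L^2$. Let $m_k$ be the periodic solution with coefficient $a_k$ and mean
$m_0$. Then \eqref{eq:perstab} gives $\|m_k-\tilde m_k\|_{L^2}\to0$. In
particular, $\av{a_km_k}\to v_0$.

\emph{Conclusion.} For $p\in\R^N$ and $(m,v)\in\Gamma$, set
\[
\Phi(m,v)=\inf_j\big(\bar\ell(y_0,m,v,j)-p\cdot j\big).
\]
By maximality, $\bar\ell(y_0,\cdot)$ is infinite outside the closed convex cone
$\{(m,v)\in\Gamma,\ |j|\le m\max|b|\}$. So $\Phi>-\infty$, and $\Phi$ is lower
semicontinuous. It is separately convex because $\bar\ell$ is switching convex.
Moreover,
\[
\Phi\big(r,ra(y_0,u)\big)\le\ell(y_0,r,u)-r\,p\cdot b(y_0,u)\le C(1+r^2).
\]
Apply Lemma~\ref{lem:cell}(b) to $a_k$. For $\gamma$ take the middle
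expression with $u=\hat u_k(y)$ on $Y_\delta$, and take $C(1+r^2)$ on
$Y\setminus Y_\delta$. By \eqref{eq:ell} we may replace $m_k$ by $\tilde m_k$
as $k\to\infty$, and we obtain
\[
\Phi(m_0,v_0)\le\lambda(y_0)-|Y_\delta|\,p\cdot j_0
+C\big(\nu(y_0)+m_0^2\big)|Y\setminus Y_\delta| .
\]
Let $\delta\to0$, move $p\cdot j_0$ to the left, and take the supremum over
$p$. Since $\bar\ell$ is convex and lower semicontinuous in $j$, this gives
$\bar\ell(y_0,w(y_0))\le\lambda(y_0)$.
\end{proof}

For the upper bound we penalize the constraint and split repeatedly, as in
\cite{KS}. Let
\[
f_n(y,w)=\min_{r\ge0,\ u\in R_U}\big(\ell(y,r,u)+n|w-r\,e(y,u)|^2\big).
\]
For $\zeta\in\{m=0\}\cup\{v=0\}$ and $\theta\in(0,1)$, define
\[
\mathcal S_{\zeta,\theta}f(y,w)
=\min\big\{f(y,w),\ \theta f(y,w+(1-\theta)\zeta)+(1-\theta)f(y,w-\theta\zeta)\big\}.
\]
The function $f_n$ is continuous and nonnegative with at most quadratic growth,
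and $\mathcal S_{\zeta,\theta}$ preserves these properties. Fix a sequence of
pairs $(\zeta,\theta)$ that visits each point of a countable dense set of pairs
infinitely often. Apply the corresponding operators to $f_n$ in turn, and let
$g_n$ be the decreasing limit.

The function $g_n$ is upper semicontinuous. It satisfies the convexity
inequality for the dense set of pairs, and therefore for all pairs. So
$g_n(y,\cdot)$ is finite and switching convex, hence continuous. It follows that
\begin{equation}\label{eq:gn}
0\le g_n\le g_{n+1}\le\bar\ell .
\end{equation}

\begin{lemma}\label{lem:upper}
Let $w$ be a flow with $E:=\sup_n\int_{\Omega_T}g_n(y,w)\,dy<\infty$. There are
feedbacks $u_n$, smooth on $\overline{\Omega_T}$, such that $w^{u_n}\weakto w$
and $\limsup_n\int_{\Omega_T}\ell(y,\rho^{u_n},u_n)\,dy\le E$.
\end{lemma}

\begin{proof}
Define
\[
\|w'\|_*=\|w'\|_{H^{-1}(\Omega_T)}+\sup\{B(w',q):q\in\W_0,\ \|q\|_\W\le1\},
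\]
so that $\|w'\|_*\le C\|w'\|_{L^2}$. Given $(\zeta,\theta)$, let $h$ be the
$1$-periodic function equal to $1-\theta$ on $[0,\theta)$ and to $-\theta$ on
$[\theta,1)$. Put $h_k=h(kt)$ if $\zeta=(0,v,j)$, and $h_k=h(kx_1)$ if
$\zeta=(m,0,j)$. In both cases $h_k\weakto0$. We claim that
\begin{equation}\label{eq:osc}
\|\chi h_k\zeta\|_*\to0\qquad\text{for every }\chi\in L^2(\Omega_T).
\end{equation}
By density we may take $\chi\in C_c^\infty(\Omega_T)$. The $H^{-1}$ norm tends
to zero by compactness. After integration by parts, $B(\chi h_k\zeta,q)$ equals
\[
\int h_k\,q\,\big(vL\chi-\nabla\cdot(\chi\Sigma j)\big)\qquad\text{or}\qquad
\int h_k\big(\chi\,j\cdot\Sigma^T\nabla q-m\chi_tq\big),
\]
respectively. The unit ball of $\W$ is precompact in
$L^2(0,T;H^1_{\rm loc}(\Omega))$, by interior elliptic estimates and the
Aubin--Lions lemma. This proves \eqref{eq:osc}.

For a continuous $f\ge0$ of at most quadratic growth, set
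\[
\mathcal I_n(f)=\inf\Big\{\int f(y,w')\,dy:\ w'\in L^2,\ \|w'-w\|_*<1/n\Big\}.
\]
Given a competitor $w'$, let $\chi$ be the indicator of the set where
$\mathcal S_{\zeta,\theta}f(y,w')<f(y,w')$. By \eqref{eq:osc},
$w'+\chi h_k\zeta$ is a competitor for large $k$. By the Riemann--Lebesgue
lemma,
\[
\int f(y,w'+\chi h_k\zeta)\,dy\to\int\mathcal S_{\zeta,\theta}f(y,w')\,dy .
\]
Hence $\mathcal I_n(f)\le\mathcal I_n(\mathcal S_{\zeta,\theta}f)$. Iterating,
and using dominated convergence at the competitor $w$, we get
$\mathcal I_n(f_n)\le\int g_n(y,w)\le E$.

Choose a competitor $w_n$ with $\int f_n(y,w_n)\le E+1/n$. Select measurable
$r_n,u_n$ that attain the minimum defining $f_n(y,w_n(y))$. Then
\[
\int\ell(y,r_n,u_n)\,dy\le E+\frac1n,\qquad
\|w_n-r_ne(\cdot,u_n)\|_{L^2}^2\le\frac{E+1}n .
\]
So $\|r_ne(\cdot,u_n)-w\|_*\to0$. Both $w$ and $w^{u_n}$ are flows, so
\eqref{eq:stab} gives $\|r_n-\rho^{u_n}\|_{L^2}\to0$. The bounded sequence
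$w^{u_n}$ therefore converges weakly to $w$, and \eqref{eq:ell} gives the bound
on the cost. Finally, $R_U$ is convex, so Lemma~\ref{lem:state} lets us replace
each $u_n$ by a mollification.
\end{proof}

For a flow $w=(m,v,j)$, define the relaxed functional
\[
\bar J(w)=\int_{\Omega_T}\bar\ell(y,w)\,dy+\int_{\Omega_T}Gm\,dy+\int_\Omega Km(\cdot,T)\,dx .
\]
The first term is read as a lower integral. The next proof shows that its
integrand is measurable whenever this term is finite.

\begin{theorem}\label{thm:relax}
Under the assumptions of Section~\ref{sec:model}, the following hold in every
dimension.
\begin{itemize}
\item[(a)] If $w^{u_k}\weakto w$ in $L^2$, then $w$ is a flow and
$\bar J(w)\le\liminf_kJ(u_k)$.
\item[(b)] For every flow $w$ with $\bar J(w)<\infty$, there are smooth
feedbacks $u_k$ such that $w^{u_k}\weakto w$ and $J(u_k)\to\bar J(w)$.
\item[(c)] The functional $\bar J$ attains its minimum over flows, and
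\[
\min_w\bar J(w)=\inf_{u\ \rm measurable}J(u)
=\lim_{M\to\infty}\ \inf_{\|u\|_{W^{1,\infty}}\le M}J(u).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The terms containing $G$ and $K$ are weakly continuous, so (a) follows from
Lemma~\ref{lem:lower}.

If $\bar J(w)<\infty$, then $E<\infty$ by \eqref{eq:gn}. Apply
Lemma~\ref{lem:lower} to the feedbacks of Lemma~\ref{lem:upper}. This gives
\[
\sup_ng_n(y,w)\le\bar\ell(y,w)\le\lambda\quad\text{a.e.},\qquad
\int\lambda\le E=\int\sup_ng_n(y,w).
\]
The three functions therefore agree almost everywhere, and (b) follows.

For (c), take a minimizing sequence for $J$. By Lemma~\ref{lem:state}, its
flows have a weak limit point $w$, and $\bar J(w)\le\inf J$ by (a). By (b), the
infimum of $J$ over smooth feedbacks is at most $\inf\bar J$.
\end{proof}

To obtain an ordinary feedback as a minimizer, let
\[
\ell_0(y,w)=\min\{\ell(y,r,u):r\ge0,\ u\in R_U,\ r\,e(y,u)=w\},\qquad\min\emptyset=\infty .
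\]

\begin{corollary}\label{cor:exist}
If $\ell_0(y,\cdot)$ is switching convex for every $y$, then $J$ has a
minimizer among measurable feedbacks. When $\ell$ does not depend on $\rho$,
this hypothesis says that the least cost of producing the coefficients $(a,b)$,
taken to be infinite if they cannot be produced, is
\begin{equation}\label{eq:two}
\text{convex in }(a,b)\qquad\text{and}\qquad\text{convex in }(1/a,\ b/a).
\end{equation}
\end{corollary}

\begin{proof}
Since $R_U$ is compact, $\ell_0$ is lower semicontinuous, and so
$\bar\ell=\ell_0$. Let $w$ minimize $\bar J$. Measurable selection gives a
feedback $u$ with $w=m\,e(\cdot,u)$ and $\ell(y,m,u)=\ell_0(y,w)$ almost
everywhere. By uniqueness $m=\rho^u$, and therefore $J(u)=\min\bar J=\inf J$.
The last assertion follows from $(v,j)=m(a,b)$ and $(m,j)=v(1/a,b/a)$.
\end{proof}

\noindent{\bf Example 1.} Let the control be the pair $u=(a,b)$ itself, with
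$\ell=a^2+|b|^2$. In the variables $(\alpha,\xi)=(1/a,b/a)$ the cost is
$(1+|\xi|^2)/\alpha^2$. Its Hessian is nonnegative exactly when $|\xi|^2\le3$.
Hence an optimal feedback exists whenever $|b|\le\sqrt3\,a$ on $R_U$.

\medskip
\noindent{\bf Example 2.} Let $u\in[0,u^{\max}]$ with $0<u^{\max}<1$, and put
$s=1-u$. Take
\[
a=s^2,\qquad b=b_0+sb_1+s^2b_2\quad(b_1\ne0),\qquad \ell=u .
\]
This is how a reduction of contacts enters the transmission terms in \cite{PR}.
Write $j=mb_0+nb_1+vb_2$ with a scalar $n$. The relaxed cost is infinite unless
$j$ has this form and $(m,n,v)$ lies in the convex cone generated by the points
$(1,s,s^2)$. On that cone,
\begin{equation}\label{eq:explicit}
\bar\ell=\frac{(n-v)^2}{v\,(m-n)},
\end{equation}
with the value $0$ when $m=n$.

To see this, note that the right side equals $1-s$ at $r(1,s,s^2)$ for $r>0$,
and that it is convex for fixed $v$. For $m=1$ it equals $h^2/v+h^2/(1-n)$,
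where $h=(n-v)/\sqrt{1-(n-v)}$ is nonnegative and convex. So it is also convex
for fixed $m$, and it is at most $\bar\ell$. On the other hand, the slice $v=1$
of the cone is filled by the chords from $(m,n)=(1,1)$ to the points
$(s^{-2},s^{-1})$. The right side is affine on each chord, so it is at least
$\bar\ell$. Thus the cheapest way to produce given effective coefficients is to
alternate, on thin stripes, between no intervention and a single level of
intervention.

\section{The SIRS model with separately controlled noise}\label{sec:SIRS}

We now freeze the state in \eqref{eq:SIRS} and consider the periodic equation
\begin{equation}\label{eq:cell2}
m_t=\sum_{i,k=1}^2\partial_{ik}(D_{ik}m),\qquad\av m=1 .
\end{equation}
The drift is of lower order under parabolic rescaling and does not appear. For
smooth, periodic, positive definite $D$, the solution is unique and positive,
and it depends continuously on $D$ in the smooth topology. The effective
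diffusion matrix is $\av{mD}$.

Switching in time between $D_1$ and $D_2$, in proportions $\theta_1$ and
$\theta_2$, gives the effective matrix $\theta_1D_1+\theta_2D_2$. Switching
across lines with normal $\xi$ gives the average with weights proportional to
$\theta_i/(D_i\xi\cdot\xi)$. In the variables $(m,M)=(m,mD)$, these operations
are averages along the directions in
\[
\Lambda=\{(m,M):m=0\}\cup\{(m,M):M\xi\cdot\xi=0\text{ for some }\xi\ne0\}.
\]
We call a function $c(D)$ \emph{switching convex} if $c(M/m)$ is convex along
these directions. In that case, by induction, every iterated switching pattern
with effective matrix $\bar D$ has mean cost at least $c(\bar D)$.

The obstruction comes from the quartic
\[
Q(\tau,X_1,X_2)=\tau^2(X_1+X_2)^2+2\tau X_1X_2(X_1-X_2)+X_1^2X_2^2 .
\]

\begin{lemma}\label{lem:quartic}
The function $Q$ is separately convex. There are smooth functions $f,g$ with a
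common period such that $\phi=f(t)\cos x_1+g(t)\cos x_2$ satisfies
\[
\av{Q(\phi_t,\phi_{x_1x_1},\phi_{x_2x_2})}<0=Q(0).
\]
\end{lemma}

\begin{proof}
The pure second derivatives of $Q$ are $2(X_1+X_2)^2$, $2(\tau+X_2)^2$ and
$2(\tau-X_1)^2$. Four times the spatial mean of
$Q(\phi_t,\phi_{x_1x_1},\phi_{x_2x_2})$ is
\begin{equation}\label{eq:mean}
\tfrac32\big(f^2\dot f^2+g^2\dot g^2\big)+\dot f^2g^2+f^2\dot g^2
+4f\dot fg\dot g+2fg(\dot fg-f\dot g)+f^2g^2 .
\end{equation}
On $[0,\pi]$ take $(f,g)=(\cos\frac t2,\sin\frac t2)$. Then \eqref{eq:mean}
equals $\frac14-\frac12\sin t+\frac1{16}\sin^2t$, and its integral is
$\frac{9\pi}{32}-1$. Close the loop by moving linearly from $(0,1)$ to $(0,0)$
and then to $(1,0)$, taking time $10$ for each segment. Each segment contributes
$\frac1{20}$. The total is $\frac{9\pi}{32}-\frac9{10}$, which is negative
because $\pi<3.2$. It remains negative after a slight mollification of $f$ and
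$g$.
\end{proof}

\begin{theorem}\label{thm:SIRS}
In \eqref{eq:SIRS}, fix positive noise amplitudes and a state with $S,I>0$ and
$S+I<1$. Let $R_U=\prod_i[0,u_i^{\max}]$ with $0<u_i^{\max}<1$. There are a
continuous switching convex function $c\ge0$ on $D(R_U)$ and a smooth feedback
$u:\R^2\times\R\to R_U$, periodic in time and with respect to a lattice in
space, such that the cost $\ell(u)=c(D(u))$ satisfies
\[
\av{\ell(u)}<c\big(\av{mD(u)}\big).
\]
Here $m$ solves \eqref{eq:cell2} with coefficient $D(u)$. In particular, $u$ is
cheaper than every iterated switching pattern with the same effective diffusion
matrix.
\end{theorem}

\begin{proof}
The matrices $n_in_i^T$ form a basis of the symmetric matrices. Hence $D$ maps
$R_U$ diffeomorphically onto a solid parallelepiped $\mathcal D$ of positive
definite matrices. After a linear change of the space variables, which
preserves $\Lambda$, we may assume that $\Id$ is an interior point of
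$\mathcal D$. It suffices to construct $c$ and a periodic coefficient with
values in $\mathcal D$.

\emph{Step 1: a function of $(m,M)$.} We use the penalization idea of
\cite{Sverak}. Introduce linear coordinates $(\tau,X_1,X_2,Y)$ by
\[
m=X_1+X_2,\qquad M=\begin{pmatrix}\tau+2X_2&Y\\ Y&\tau+2X_1\end{pmatrix},
\]
so that $\tau=\frac12\operatorname{tr}M-m$. Consider the quadratic form
\[
P=\tau^2+Y^2-\det M=2Y^2-2\tau(X_1+X_2)-4X_1X_2 .
\]
If $m=0$, then $P=2Y^2+4X_1^2$. On the other part of $\Lambda$ we have
$\det M\le0$. So $P\ge0$ on $\Lambda$, and it vanishes there only on the
$\tau$, $X_1$ and $X_2$ axes. Also $P(1,\Id)=-1$. Choose $r>0$ such that the
ball $\mathcal N=\{Z:|Z-\Id|\le2r\}$ lies in $\mathcal D$ and
$P(1,Z)\le-\frac12$ on it.

Let $\tilde w$ be the field with coordinates
$(\phi_t,\phi_{x_1x_1},\phi_{x_2x_2},0)$, for $\phi$ as in
Lemma~\ref{lem:quartic}. It has mean zero, it satisfies
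$m_t=\sum\partial_{ik}M_{ik}$, and $\av{P(\tilde w)}=0$. By
Lemma~\ref{lem:reg}, there is a smooth $\tilde Q(\tau,X_1,X_2)$ with bounded
Hessian and uniformly positive pure second derivatives such that
$\av{\tilde Q(\tilde w)}<\tilde Q(0)$.

For unit directions near the three axes, the second derivative of $\tilde Q$ is
positive. For the remaining unit directions in $\Lambda$, $P$ has a positive
lower bound. Thus for large $\kappa$ the function $\Psi_0=\tilde Q+\kappa P$ is
convex along $\Lambda$. For large $\kappa$ its second derivative in each
direction $(1,Z)$, $Z\in\mathcal N$, is also at most $-1$. Both properties pass
to
\[
\Psi(w)=\varepsilon^2\,\Psi_0\big((w-(1,\Id))/\varepsilon\big).
\]
From now on let $(m,M)=(1,\Id)+\varepsilon\tilde w$. Fix $\varepsilon$ so small
that $m>0$ and that the diagonal matrix $D^0=M/m$ satisfies $|D^0-\Id|\le r/2$.
Then $m$ solves \eqref{eq:cell2} with coefficient $D^0$, and
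\begin{equation}\label{eq:gap}
\av{\Psi(m,M)}<\Psi(1,\Id).
\end{equation}

\emph{Step 2: removing the dependence on the density.} For $\delta>0$ and
$Z\in\mathcal N$, put
\[
c_\delta(Z)=\sup_{\varrho>0}\big(\Psi(\varrho,\varrho Z)-\varrho Z_{12}/\delta\big).
\]
Uniform concavity in $\varrho$ makes $c_\delta$ finite and continuous. It is
switching convex, since as a function of $(m,M)$ it is the supremum of the
dilates of $\Psi-M_{12}/\delta$. Define
\[
s=\frac{d}{d\varrho}\Psi(\varrho,\varrho D^0)\Big|_{\varrho=m},\qquad
D^\delta=D^0+\delta s\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Let $m^\delta$ solve \eqref{eq:cell2} with coefficient $D^\delta$, and let
$\bar D^\delta=\av{m^\delta D^\delta}$. As $\delta\to0$, we have
$m^\delta\to m$ uniformly and $\bar D^\delta\to\Id$. By concavity and the
choice of $s$,
\[
c_\delta(D^\delta)=\sup_{\varrho>0}\big(\Psi(\varrho,\varrho D^\delta)-\varrho s\big)
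\longrightarrow\Psi(m,M)-ms
\]
uniformly. Taking $\varrho=1$ in the definition gives
\[
c_\delta(\bar D^\delta)\ge\Psi(1,\bar D^\delta)-\av{m^\delta s}
\longrightarrow\Psi(1,\Id)-\av{ms}.
\]
By \eqref{eq:gap}, we can fix $\delta$ such that $|D^\delta-\Id|\le r$ and
$\av{c_\delta(D^\delta)}<c_\delta(\bar D^\delta)$.

\emph{Step 3: extension to $\mathcal D$.} Along a line whose direction
$(m',M')$ lies in $\Lambda$, the quotient $Z=M/m$ satisfies $Z''=-2(m'/m)Z'$.
Either $m'=0$, or $Z'\xi\cdot\xi=-(m'/m)Z\xi\cdot\xi$ for some $\xi\ne0$. In
both cases $|m'/m|\le C|Z'|$ while $Z\in\mathcal D$. So $\gamma=|Z-\Id|^2$
satisfies $\gamma''\ge2|Z'|^2-C|Z'||\gamma'|$, and hence
$\gamma''+\kappa'(\gamma')^2\ge0$ for large $\kappa'$. It follows that
\[
\Xi(Z)=\exp\big(\kappa'(|Z-\Id|^2-2r^2)\big)-2-\max_{\mathcal N}|c_\delta|
\]
is switching convex on $\mathcal D$. We have $\Xi<c_\delta$ for $|Z-\Id|\le r$,
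and $\Xi>c_\delta$ near $\partial\mathcal N$ once $\kappa'$ is large. Let
$c=\max(c_\delta,\Xi)$ on $\mathcal N$ and $c=\Xi$ elsewhere, and add a
constant to make it nonnegative. This function and the coefficient $D^\delta$
have the required properties.
\end{proof}

\section{Conclusion}

When the feedback scales the noise by a single positive factor, and the
assumptions of Section~\ref{sec:model} hold, the FP control problem has an
exact relaxation in every dimension. Its cost is obtained by convexifying along
the two switching directions, and the two convexity conditions \eqref{eq:two}
guarantee an optimal feedback with no Lipschitz bound. The reason is that
separate convexity and quasiconvexity coincide for the heat operator.

With the three separate noise factors of the SIRS model, a periodic feedback at
a frozen state can beat all switching patterns. We have not determined whether
this happens for the mixed $L^1/L^2$ cost used in \cite{PR}. The case in which
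one noise source is controlled and the others are fixed is also left open.

\begin{thebibliography}{99}

\bibitem{ABGP} A. Agazzi, G. Bruno, A. Guerra and F. Pasqualotto, Morrey's
problem in $\R^{2\times4}$ and $\R^{3\times3}_{\rm sym}$, arXiv:2608.12298.

\bibitem{AN} G. Alessandrini and V. Nesi, Beltrami operators, non-symmetric
elliptic equations and quantitative Jacobian bounds, arXiv:0707.0727.

\bibitem{Allaire} G. Allaire, \emph{Shape Optimization by the Homogenization
Method}, Springer, 2002.

\bibitem{AB} M. Annunziato and A. Borz\`i, A Fokker--Planck control framework
for multidimensional stochastic processes, \emph{J. Comput. Appl. Math.} 237
(2013), 487--507.

\bibitem{AIM} K. Astala, T. Iwaniec and G. Martin, \emph{Elliptic Partial
Differential Equations and Quasiconformal Mappings in the Plane}, Princeton
University Press, 2009.

\bibitem{AJ} K. Astala and J. J\"a\"askel\"ainen, Homeomorphic solutions to
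reduced Beltrami equations, arXiv:0812.2322.

\bibitem{BDIS} B. Bojarski, L. D'Onofrio, T. Iwaniec and C. Sbordone,
$G$-closed classes of elliptic operators in the complex plane,
\emph{Ricerche Mat.} 54 (2005), 403--432.

\bibitem{Dacorogna} B. Dacorogna, \emph{Direct Methods in the Calculus of
Variations}, 2nd ed., Springer, 2008.

\bibitem{DL} H. Dong and Z. Li, On one-space dimensional parabolic equations
with measurable coefficients: Sobolev estimates and the Alexandrov maximum
principle, arXiv:2609.25568.

\bibitem{ENJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e,
Compactification methods in the control of degenerate diffusions: existence of
an optimal control, \emph{Stochastics} 20 (1987), 169--219.

\bibitem{FS} D. Faraco and L. Sz\'ekelyhidi, Tartar's conjecture and
localization of the quasiconvex hull in $\R^{2\times2}$, \emph{Acta Math.} 200
(2008), 279--305.

\bibitem{FG} A. Fleig and R. Guglielmi, Optimal control of the Fokker--Planck
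equation with space-dependent controls, \emph{J. Optim. Theory Appl.} 174
(2017), 408--427.

\bibitem{FM} I. Fonseca and S. M\"uller, Quasi-convex integrands and lower
semicontinuity in $L^1$, \emph{SIAM J. Math. Anal.} 23 (1992), 1081--1098.

\bibitem{Gray} A. Gray, D. Greenhalgh, L. Hu, X. Mao and J. Pan, A stochastic
differential equation SIS epidemic model, \emph{SIAM J. Appl. Math.} 71 (2011),
876--902.

\bibitem{KS} R. V. Kohn and G. Strang, Optimal design and relaxation of
variational problems I--III, \emph{Comm. Pure Appl. Math.} 39 (1986).

\bibitem{Morrey} C. B. Morrey, Quasi-convexity and the lower semicontinuity of
multiple integrals, \emph{Pacific J. Math.} 2 (1952), 25--53.

\bibitem{Muller} S. M\"uller, Rank-one convexity implies quasiconvexity on
diagonal matrices, \emph{Int. Math. Res. Not.} 1999, no.~20, 1087--1095.

\bibitem{PR1} C. Parkinson and S. Roy, A Fokker--Planck framework for control
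of epidemics, arXiv:2601.20181.

\bibitem{PR} C. Parkinson and S. Roy, Optimal feedback control of the
Fokker--Planck equation for an SIRS epidemic model, arXiv:2611.08708.

\bibitem{PS} M. Pierre and D. Schmitt, Blowup in reaction-diffusion systems
with dissipation of mass, \emph{SIAM J. Math. Anal.} 28 (1997), 259--269.

\bibitem{Prosinski} A. Prosinski, Existence of minimisers of variational
problems posed in spaces of mixed smoothness, arXiv:2102.03930.

\bibitem{SX} S. Schiffer and E. Xylander, A variational view on constitutive
laws in parabolic problems, arXiv:2506.23910.

\bibitem{Sverak} V. \v Sver\'ak, Rank-one convexity does not imply
quasiconvexity, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 120 (1992), 185--189.

\end{thebibliography}

\end{document}
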